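# A short proof of the equivalence between Karmarkar's projective step and a Newton barrier step

Claude

*Autonomous unpublished manuscript*

In 1986, Gill, Murray, Saunders, Tomlin and Wright compared two methods on linear programs in Karmarkar's special form. They showed that a projective step from a strictly feasible point is also a projected Newton barrier step, provided that the barrier parameter takes a particular value and the steplengths are matched. Their proof obtains a closed form for each direction and compares the two. We give a proof in which the barrier direction is never computed. The projective step already has the algebraic form required by Newton's equations, and its feasibility supplies everything else, including the value of the parameter. No rank assumption is needed. The parameter may have either sign, and the value zero is covered after a rescaling of the Newton direction.

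*Key words:* Linear programming, projective method, logarithmic barrier function, Newton's method.

## 1. Introduction

Interior methods for linear programming have two historical sources. One is the logarithmic barrier function, proposed by Frisch (1955) and developed for nonlinear problems by Fiacco and McCormick (1968). The other is the polynomial-time algorithm of Karmarkar (1984), which recenters the problem by a projective transformation at every iteration and at first appeared to belong to a different subject.

The connection was made by Gill et al. (1986, Theorem 3.1). For problems in Karmarkar's special form, they identified a barrier parameter and a steplength with which the two methods move from a common point to the same new point. (For the later history, see Wright, 2025.) Their argument uses four lemmas. Two determine the multipliers of the least-squares problems associated with the two methods, and two convert these multipliers into formulas for the steps.

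The projective direction has since been studied from several sides. Bayer and Lagarias (1989) examined it as a vector field, and later interpreted the algorithm as Newton's method in a fixed projective coordinate system (Bayer and Lagarias, 1991). Gonzaga (1989) obtained it from steepest descent on the cone generated by the feasible region. Gonzaga (1991) and den Hertog and Roos (1991) showed that many interior directions are combinations of the same two vectors. Further accounts of the direction are given by Todd (1991) and by Griva, Nash and Sofer (2009, Appendix E).

The derivations of the equivalence known to us calculate both directions and then compare them. Here we substitute the projective step into the equations that define the barrier step. The theorem and the value of the parameter are due to Gill et al., and the idea that multiples of the current point need not be tracked separately belongs to the conical viewpoint of Gonzaga (1989). Our contribution is only the proof.

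Section 2 writes Newton's equations in a convenient form. In Section 3 we describe the projective step, prove the theorem, and note that the argument also applies to a standard-form variant. Section 4 compares the proof with the original one.

### 1.1. Notation

The vector of ones is denoted by $e$, and $\|\cdot\|$ is the Euclidean norm. A feasible point is *strictly feasible* if all its components are positive. Throughout, $x\in\mathbb{R}^n$ is the current strictly feasible point and $D=\operatorname{diag}(x_1,\dots,x_n)$, so that $De=x$.

We use one fact from linear algebra, the uniqueness of orthogonal projection. Whatever the rank of $M$, the optimal residual of the problem $\min_y\|v-My\|$ is the one and only vector $r$ such that

$$
r=v-My\ \text{ for some } y,\qquad M^{T}r=0. \tag{1.1}
$$

## 2. The barrier step

### 2.1. Newton's equations

For the linear program of minimizing $c^Tx$ subject to $Ax=b$ and $x\ge0$, the barrier subproblem with parameter $\mu$ is

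$$
\text{minimize}\quad c^Tx-\mu\sum_{j=1}^n\ln x_j\qquad\text{subject to}\quad Ax=b. \tag{2.1}
$$

Its objective has gradient $c-\mu D^{-1}e$ and Hessian $\mu D^{-2}$. The projected Newton direction $p_B$ is therefore defined by

$$
\mu D^{-2}p_B+c-\mu D^{-1}e=A^T\pi\ \text{ for some }\pi,\qquad Ap_B=0. \tag{2.2}
$$

With steplength $\alpha$, the next iterate is $\bar x_B=x+\alpha p_B$. A barrier method normally has $\mu>0$, but (2.2) makes sense for every $\mu\ne0$.

### 2.2. Recognizing the Newton direction

The following lemma restates (2.2) with the factor $\mu$ absorbed into the direction.

**Lemma 2.1.** *For each real $\mu$, exactly one vector $d=d(\mu)$ satisfies*

$$
d=\mu x-D^2(c-A^T\pi)\ \text{ for some }\pi,\qquad Ad=0. \tag{2.3}
$$

*If $\mu\neq0$, then $d(\mu)=\mu p_B$.*

**Proof.** In terms of $r=-D^{-1}d$, conditions (2.3) are (1.1) with $v=Dc-\mu e$ and $M=DA^T$. For $\mu\ne0$, multiplying the first equation of (2.2) by $D^2$ turns (2.2) into (2.3) with $d=\mu p_B$. □

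## 3. Relationship with the projective step

### 3.1. Description of the projective step

Karmarkar's method applies to the problem

$$
\text{minimize}\quad c^Tx\qquad\text{subject to}\quad Cx=0,\quad e^Tx=1,\quad x\ge0. \tag{3.1}
$$

When the barrier method is applied to (3.1), the matrix $A$ is $C$ with the row $e^T$ appended.

Let $(\pi_K,\phi)$ minimize $\|Dc-DC^T\pi-\phi e\|$, and let $r_K$ be the optimal residual. By (1.1),

$$
r_K=D(c-C^T\pi_K)-\phi e,\qquad CDr_K=0. \tag{3.2}
$$

The method maps $x$ projectively to $e/n$ and moves to $e/n-\alpha'r_K$, where $\alpha'>0$ is small enough to keep this point positive. It then returns to the original space by the map $y\mapsto Dy/(e^TDy)$. With $\tilde\alpha=n\alpha'$, the next iterate is thus

$$
\bar x_K=\gamma\,(x-\tilde\alpha Dr_K), \tag{3.3}
$$

where $\gamma>0$ is the factor that makes $e^T\bar x_K=1$. We define the projective direction $p_K$ by

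$$
\bar x_K=x+\tilde\alpha\gamma\,p_K. \tag{3.4}
$$

Finally, as in Gill et al. (1986), let $r_C$ be the optimal residual of $\min_\pi\|Dc-DC^T\pi\|$, and put $\mu_C=x^Tr_C$.

### 3.2. The equivalence

**Theorem 3.1** (Gill et al., 1986). *Let both methods take a step from the same strictly feasible point $x$ of* (3.1). *Then*

$$
p_K=\mu_Cx-Dr_C=d(\mu_C).
$$

*In particular, if the barrier parameter is $\mu=\mu_C\neq0$, then $p_K=\mu_Cp_B$, so that the two directions are parallel. If in addition $\alpha=\tilde\alpha\gamma\mu_C$, then $\bar x_B=\bar x_K$.*

**Proof.** By (3.2) and (3.3), the point $\bar x_K$ is a multiple of $x$ minus $\tilde\alpha\gamma D^2(c-C^T\pi_K)$. Hence, for some scalar $\nu$,

$$
p_K=\nu x-Dr,\qquad\text{where } r=D(c-C^T\pi_K).
$$

Both $x$ and $\bar x_K$ satisfy the equality constraints of (3.1), the latter by $CDr_K=0$ and the choice of $\gamma$. Thus $Ap_K=0$. We now have (2.3) with $\mu=\nu$ and $\pi=(\pi_K,0)$, so $p_K=d(\nu)$.

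The equation $Ap_K=0$ also identifies $\nu$. Since $Cx=0$, the block $Cp_K=0$ reads $CDr=0$, so $r=r_C$ by (1.1). Since $e^Tx=1$, the last row $e^Tp_K=0$ reads $\nu=x^Tr=\mu_C$.

If $\mu=\mu_C\ne0$, Lemma 2.1 gives $p_K=\mu_Cp_B$, and (3.4) becomes $\bar x_K=x+\tilde\alpha\gamma\mu_C\,p_B$. □

The formula $\mu_Cx-Dr_C$ is the one by which Gill et al. define $p_K$, so the theorem concerns the same direction and the same steplength as theirs. The common new point is again strictly feasible. By induction, the two sequences of iterates coincide for as long as $\mu$ and $\alpha$ are chosen in this way at each step.

When $\mu_C>0$, the matching step is an ordinary barrier step with positive steplength. When $\mu_C<0$, the identity holds for the solution of (2.2), although (2.1) is then no longer a barrier subproblem in the usual sense. When $\mu_C=0$, equations (2.2) do not define a direction, but we still have $\bar x_K=x+\tilde\alpha\gamma\,d(0)$. The vector $d(0)$ is the affine-scaling direction (see Vanderbei, Meketon and Freedman, 1986).

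### 3.3. Problems in standard form

The first paragraph of the proof makes no essential use of the simplex. To illustrate this, consider the standard-form variant of the projective method (see, e.g., Gay, 1987), in which $x>0$ satisfies $Ax=b$ and $z$ is a lower bound on the optimal value. The least-squares problem now has a solution $(\pi,\phi)$ and a residual $(r,\rho)$ satisfying

$$
r=D(c-A^T\pi)-\phi e,\qquad \rho=b^T\pi-z-\phi,\qquad ADr=\rho b.
$$

For a steplength $t>0$ with $t\rho<1$, the new point is $\bar x=(x-tDr)/(1-t\rho)$. Then $A\bar x=b$ and

$$
\bar x-x=\frac{t}{1-t\rho}\Big[(\rho+\phi)\,x-D^2(c-A^T\pi)\Big].
$$

By Lemma 2.1, the bracket is $d(\mu)$ with $\mu=b^T\pi-z$. This recovers the known correspondence between the lower bound and the barrier parameter (cf. Gonzaga, 1991).

## 4. Conclusions

The proof of Theorem 3.1 expands one vector and uses its feasibility. In comparison with the original argument:

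- The barrier least-squares problem is not solved, and no normal equations or projection matrices are formed.
- The scalars $\phi$ and $\gamma$ are not evaluated. Even the orthogonality relation $e^Tr_K=0$, which determines $\phi$, is not used.
- The value $\mu_C$ emerges from the constraint $e^Tp_K=0$, so it need not be known in advance and verified.
- Only residuals have to be unique, not multipliers, so the full-rank assumptions can be dropped.

Two limitations are shared with the original theorem:

- No claim is made that $\mu_C$ is positive at every iterate.
- The result is an identity between steps. It does not use Karmarkar's assumptions that $Ce=0$ and that the optimal value is zero, and by itself it says nothing about convergence or complexity.
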